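# The Price of Balancing in Data Augmented Last Layer Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Downsampling, upweighting and mixup are used to lower the worst-group error of a retrained last layer, yet each of them minimizes an average. We determine how far they can fall behind the best linear last layer when the latent subpopulations are Gaussian with a common covariance. The *price* of a method is the largest ratio of its worst-group error to the optimal one, in the limit of small optimal error. For two domains that differ by a translation, downsampling and upweighting have price exactly $e^{W(1/e)}\approx1.32$ under the logistic, hinge and exponential losses, where $W$ is the Lambert function. Mixup with $\mathrm{Beta}(\alpha,\alpha)$ weights has price exactly $\max\{e^\alpha,e^{W(1/e)}\}$. Under the squared loss all three prices are infinite. With $k$ arbitrary domains, balancing with the standard losses has price asymptotic to $2k/(e\log k)$. This is not optimal: the best price of a convex calibrated loss has order $(k/\log k)^{3/4}$, and a sum of two exponentials attains that order.

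## I. Introduction

Last layer retraining (LLR) fits a new linear classifier to the frozen representations of a pretrained network. When the retraining data are balanced across subpopulations, it is a cheap and effective way to reduce worst-group error (WGE) [1]. In experiments, plain balancing is often competitive with methods that target the worst group directly [2], [3].

Welfert, Stromberg and Sankar [4] analyze three balancing methods in a Gaussian model due to Yao et al. [5]: *downsampling* (DS), *upweighting* (UW) and intra-class domain *mixup* (MU). They use the squared loss and assume that the class shift is orthogonal to the domain shift. The three methods then have the same WGE, which is smaller than that of unaugmented training.

Orthogonality makes all four groups equally hard, so a classifier that is best on average is also best for the worst group. A pretrained representation need not have this symmetry. We therefore ask: *over all positions of the group means, how much worse than the best linear last layer can each method be, and which loss makes this factor smallest?*

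We answer these questions with the following results.

- The exact price of DS and UW for a class of losses containing the logistic and hinge losses, with a guarantee at every noise level (Theorem 1). Averaging samples within each group drives the price to one (Corollary 1).
- The exact price of MU. It equals that of DS and UW if and only if $\alpha\le W(1/e)\approx0.278$ (Theorem 2).
- An infinite price for the squared loss (Proposition 1).
- A convex loss with price $O((k/\log k)^{3/4})$ for $k$ domains, and a matching lower bound over convex calibrated losses (Theorems 3 and 4).

Three features separate these results from earlier work. (i) The benchmark is the optimal WGE, whereas [4] and [5] compare training methods with each other. (ii) The means are in general position. Later analyses of domain noise [6], finite-sample loss weights [7] and data allocation [8] use orthogonal shifts, one Gaussian per class, or independent feature blocks. (iii) We optimize over the loss. The closest result of that kind is due to Ben-David et al. [9], who show that the hinge loss is optimal up to a factor of two for distribution-free guarantees in terms of margin error. For worst-group error on Gaussian groups, the hinge loss is instead suboptimal by a factor of order $(k/\log k)^{1/4}$. We know of no earlier sharp approximation ratio for group balancing in this model.

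## II. Problem Setup

A sample consists of a representation $X\in\mathbb R^p$, a label $Y\in\{-1,1\}$ and a domain $D\in\{1,\dots,k\}$, with $k\ge2$. A group is a pair $g=(y,d)$, and $y_g$ is its label. The last layer $f_\theta(x)=w^Tx+b$ predicts by its sign. We write $\mathrm{WGE}(f_\theta)$ for its largest error probability over the $2k$ groups, and set $\mathrm{WGE}^*=\inf_\theta\mathrm{WGE}(f_\theta)$.

Each method minimizes the population risk
$$\mathbb E\,\ell(Yf_\theta(X)) \tag{1}$$
under its own training distribution. DS and UW have the same objective [4, Theorem 1], in which all groups are equally likely, and we write UW for both. For MU we take $k=2$. The label is uniform, and $X=\Lambda X_1+(1-\Lambda)X_2$, where $X_d$ is drawn from group $(Y,d)$ and $\Lambda\sim\mathrm{Beta}(\alpha,\alpha)$, independently given $Y$.

Throughout, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$. The Lambert function $W$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$.

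A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, is differentiable at $0$ with $\ell'(0)<0$, and satisfies $\mathbb E\,\ell(sZ)<\infty$ for all $s$. For a convex loss, the condition at $0$ is classification calibration [10]. Let $h=-\ell'$, using the left derivative. An admissible loss is *regular* if $h$ is nonnegative and log-concave. The logistic, hinge, squared hinge and exponential losses are regular. The squared loss $(1-z)^2$ is admissible but not regular.

The *price* of a method on a class $\mathcal M$ of data distributions is
$$\rho(\ell,\mathcal M)=\lim_{\varepsilon\downarrow0}\ \sup\left\{\frac{\mathrm{WGE}(f_{\theta})}{\mathrm{WGE}^*}\ :\ \text{models in }\mathcal M\text{ with }\mathrm{WGE}^*\le\varepsilon\right\},$$
where $\theta$ is the method's minimizer of (1). A subscript indicates the method.

## III. Main Results

We sketch the proofs here and give them in full in the Appendix.

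**Assumption 1.** In group $g$, $X\sim\mathcal N(\mu_g,\Sigma)$, where $\Sigma$ is positive definite and common to all groups. Also $\mathrm{WGE}^*<1/2$.

**Assumption 2.** The class shift $\mu_{(1,d)}-\mu_{(-1,d)}$ does not depend on $d$.

Let $\mathcal G_k$ contain all models, in any dimension, that satisfy Assumption 1. Let $\mathcal A_k$ contain those that satisfy both assumptions. Thus $\mathcal A_2$ is the parallelogram model of [4], [5] without orthogonality. For $w\neq0$, define the margins
$$\gamma_g(\theta)=\frac{y_g(w^T\mu_g+b)}{\sqrt{w^T\Sigma w}},\qquad \gamma(\theta)=\min_g\gamma_g(\theta),\qquad \gamma_*=\sup_\theta\gamma(\theta).$$
Then $\mathrm{WGE}(f_\theta)=\Phi(-\gamma(\theta))$ and $\mathrm{WGE}^*=\Phi(-\gamma_*)$. Put
$$\omega_0=W(1/e),\qquad r_k=\tfrac12W\!\left(\frac{2(k-1)}{e^2}\right),\qquad \omega_k=r_k+\tfrac12\log\frac{k}{1+r_k}.$$

**Theorem 1.** *Let $\ell$ be regular. Every model in $\mathcal G_k$ satisfies*
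$$\big(\gamma(\theta_{\rm UW})\big)_+^2\ \ge\ \gamma_*^2-2\omega_k. \tag{2}$$
*The constant is sharp for each regular loss:*
$$\rho_{\rm UW}(\ell,\mathcal G_k)=e^{\omega_k}=\frac1e\sqrt{\frac{k(k-1)}{r_k(1+r_k)}}\ \sim\ \frac{2k}{e\log k}\qquad(k\to\infty).$$
*On $\mathcal A_2$, inequality (2) holds with $\omega_0$ in place of $\omega_k$, and $\rho_{\rm UW}(\ell,\mathcal A_2)=e^{\omega_0}\approx1.321$.*

*Proof sketch.* The first-order conditions give weights on the groups under which the mean margin is at least $\gamma_*$. Optimality of the norm of $w$ determines how fast these weights decay with the margin, whatever the regular loss. An entropy bound then limits the distance from the mean margin to the smallest one. See Appendix B.

**Corollary 1.** *Suppose that each training point is the average of $m$ independent samples from one group, and that the groups are balanced. Then the margin bounds of Theorem 1 hold with $\omega_k/m$ and $\omega_0/m$, and the prices are exactly $e^{\omega_k/m}$ and $e^{\omega_0/m}$.*

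Indeed, averaging replaces $\Sigma$ by $\Sigma/m$ during training, which multiplies every training margin by $\sqrt m$. Mixing within groups appears as an empirical baseline in [5]. Mixing across domains never lowers the price.

**Theorem 2.** *For every regular loss and every $\alpha>0$,*
$$\rho_{\rm MU}(\ell,\mathcal A_2)=\exp\big(\max\{\alpha,\ W(1/e)\}\big).$$

*Proof sketch.* At small error levels the risk is dominated by samples with $\Lambda$ near $0$ or $1$, which have the largest variance. If the two domains have similar margins, MU therefore behaves like UW. If one margin is far larger, increasing it further still lowers the loss of slightly mixed samples. MU gives up a factor $e^\alpha$ on the harder groups to obtain this gain. See Appendix C.

**Remark 1.** Teney et al. [11] observed that selective mixup owes much of its benefit to implicit resampling. Theorem 2 isolates the effect of the mixing itself on the population worst case.

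The monotonicity of the loss is essential in both theorems.

**Proposition 1.** *If an admissible loss is not nonincreasing, then $\rho_{\rm UW}(\ell,\mathcal A_k)=\rho_{\rm MU}(\ell,\mathcal A_2)=\infty$. In particular, this holds for the squared loss.*

*Proof sketch.* Such a loss penalizes large correct scores, so a very easy group can rotate the classifier by a fixed angle. See Appendix D.

All regular losses have the same price, which might suggest that the factor $k/\log k$ is inherent in balancing. However, the loss
$$\ell_\star(z)=e^{-z}+\tfrac12e^{-2z}$$
does polynomially better.

**Theorem 3.** *With the loss $\ell_\star$, every model in $\mathcal G_k$ satisfies*
$$\big(\gamma(\theta_{\rm UW})\big)_+^2\ \ge\ \gamma_*^2-\tfrac32\log(2k).$$
*Moreover, $\rho_{\rm UW}(\ell_\star,\mathcal G_k)\le\exp\big(\tfrac34W(4k)\big)$.*

*Proof sketch.* A regular loss weights group $g$ roughly in proportion to $e^{-\gamma_*\gamma_g}$. The loss $\ell_\star$ uses an equal mixture of two such weightings, with rates $\frac23\gamma_*$ and $\frac43\gamma_*$. No arrangement of the groups is worst for both. See Appendix E.

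**Theorem 4.** *For every admissible loss and every $k\ge3$,*
$$\rho_{\rm UW}(\ell,\mathcal A_k)\ \ge\ \exp\Big(\tfrac34W\big(\tfrac{k-2}{e}\big)\Big).$$
*For $k=2$, every admissible loss has $\rho_{\rm UW}(\ell,\mathcal A_2)\ge e^{W(1/e)}$.*

*Proof sketch.* In the limit, any nonincreasing loss uses a mixture of exponential weightings. Perturbing the signal strength reduces this mixture to two rates $\eta_0\gamma_*\le\eta_1\gamma_*$ with mean $\gamma_*$. The groups can then be arranged against either rate, and the best defense is $(\eta_0,\eta_1)=(\frac23,\frac43)$. See Appendix F.

Since $e^{W(x)}=x/W(x)$, Theorems 1, 3 and 4 determine the best loss, exactly in the parallelogram model and up to constants in general.

**Corollary 2.** *On $\mathcal A_2$, every regular loss minimizes the price of DS and UW among admissible losses. On both $\mathcal A_k$ and $\mathcal G_k$,*
$$\inf_{\ell\ \rm admissible}\rho_{\rm UW}=\Theta\big((k/\log k)^{3/4}\big),$$
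*and the single loss $\ell_\star$ attains this order.*

## IV. Numerical Results

The values in this section are evaluations of the formulas above. We ran no experiments.

In $\mathcal A_2$, optimal errors of $10\%$, $5\%$ and $1\%$ guarantee that balanced logistic regression has WGE at most $14.9\%$, $7.2\%$ and $1.4\%$. The bound is nearly attained at moderate noise. For $\gamma_*=2$, the optimum is $2.28\%$ and the guarantee is $3.18\%$. With the exponential loss, the construction in Lemma 2 with margins $2-\omega_0/2$ and $5/2$ has WGE $3.14\%$, and its $\gamma_*$ tends to $2$.

The price of MU is $1.32$, $2.72$ and $7.39$ for $\alpha=0.2$, $1$ and $2$. Table I shows the dependence of the price of DS and UW on $k$. The constant in the bound for $\ell_\star$ has not been optimized.

**Table I. Price of DS and UW on $\mathcal G_k$ (rounded)**

| $k$ | 2 | 10 | 100 | 1000 | 10000 |
|---|---|---|---|---|---|
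| Regular losses, exact | 1.50 | 4.18 | 22.5 | 145 | 1047 |
| $\ell_\star$, upper bound | 3.33 | 7.56 | 29.0 | 125 | 570 |
| Any admissible loss, lower bound | 1.32 | 2.18 | 7.14 | 27.5 | 118 |

## V. Conclusion

For two Gaussian domains, balancing with a standard monotone loss is close to optimal without any orthogonality. The squared loss has no such guarantee, and cross-domain mixup matches it only for small $\alpha$. For many domains the choice of loss changes the growth rate of the price, and the optimal exponent is $3/4$.

These results concern unregularized population risks and a common covariance, and the extremal models have large domain shifts. The leading constant in Corollary 2 remains open, as our bounds differ asymptotically by the factor $(4e)^{3/4}\approx6$. It would also be useful to know how many samples are needed before $\ell_\star$ or within-group averaging shows its advantage.

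## References

[1] P. Kirichenko, P. Izmailov and A. G. Wilson, "Last layer re-training is sufficient for robustness to spurious correlations," ICLR, 2023.

[2] B. Y. Idrissi, M. Arjovsky, M. Pezeshki and D. Lopez-Paz, "Simple data balancing achieves competitive worst-group-accuracy," arXiv:2110.14503.

[3] S. Sagawa, P. W. Koh, T. B. Hashimoto and P. Liang, "Distributionally robust neural networks for group shifts," ICLR, 2020.

[4] M. Welfert, N. Stromberg and L. Sankar, "Theoretical guarantees of data augmented last layer retraining methods," arXiv:2405.05934.

[5] H. Yao, Y. Wang, S. Li, L. Zhang, W. Liang, J. Zou and C. Finn, "Improving out-of-distribution robustness via selective augmentation," ICML, 2022.

[6] N. Stromberg, R. Ayyagari, M. Welfert, S. Koyejo, R. Nock and L. Sankar, "Robustness to subpopulation shift with domain label noise via regularized annotation of domains," arXiv:2402.11039.

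[7] N. Stromberg, C. Thrampoulidis and L. Sankar, "Thumb on the scale: Optimal loss weighting in last layer retraining," arXiv:2506.20025.

[8] Z. Pan, Y. Wang, S. Lu and X. Wang, "Guiding data allocation for robust subpopulation generalization," arXiv:2611.12884.

[9] S. Ben-David, D. Loker, N. Srebro and K. Sridharan, "Minimizing the misclassification error rate using a surrogate convex loss," ICML, 2012.

[10] P. L. Bartlett, M. I. Jordan and J. D. McAuliffe, "Convexity, classification, and risk bounds," *J. Amer. Statist. Assoc.*, vol. 101, 2006.

[11] D. Teney, J. Wang and E. Abbasnejad, "Selective mixup helps with distribution shifts, but not (only) because of mixup," arXiv:2305.16817.

[12] K. P. Bennett and E. J. Bredensteiner, "Duality and geometry in SVM classifiers," ICML, 2000.

[13] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

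[14] H. Li and W. T. Huh, "Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications," *Manuf. Serv. Oper. Manag.*, vol. 13, 2011.

## Appendix

### A. Reduction to one dimension

After a linear change of coordinates, $\Sigma=I$. Both training distributions then have the following form. Draw a uniform label $Y$ and random convex weights $(c_g)$ on the groups of class $Y$. Then draw $X\sim\mathcal N(\sum_gc_g\mu_g,\sigma^2I)$, where $\sigma^2=\sum_gc_g^2$. For UW the weights select one group uniformly, and for MU they are $(\Lambda,1-\Lambda)$. Convexity and the moment condition make the risk finite and justify differentiation under the expectation.

**Lemma 1.** *For an admissible loss, (1) has a unique minimizer, and it has $w\ne0$.*

*Proof.* We have $\ell(z)\ge|\ell'(0)|z_-$, and $\mathbb E(Yf_\theta(X))_->0$ for $\theta\ne0$. Hence the risk is coercive and has a minimizer. Constant predictors have risk at least $\ell(0)$ by Jensen's inequality. At $\theta=0$ the risk has a negative derivative along any parameter with positive margins. Thus every minimizer has $w\ne0$.

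Since $\ell\ge0$ and $\ell'(0)<0$, there is $z_0>0$ such that $\ell$ is affine on no neighborhood of $z_0$. If $f_1$ and $f_2$ are minimizers, then $\ell$ is affine between $yf_1(x)$ and $yf_2(x)$ for both $y$ and almost every $x$. So for each of $c=\pm z_0$, the functions $f_1-c$ and $f_2-c$ never have strictly opposite signs. They are therefore positive multiples of each other. Using both values of $c$ gives $f_1=f_2$. ∎

Now let $\ell$ be nonincreasing. A *tuple* consists of a scale $s>0$ and margins $(\gamma_g)$. A classifier determines a tuple with $s=\|w\|$, and then
$$Yf_\theta(X)=sU,\qquad U=\sum_gc_g\gamma_g+\sigma Z.$$
For any tuple, let $\tilde{\mathbb E}$ denote expectation after reweighting by $h(sU)$ and normalizing. Define
$$q_g=\tilde{\mathbb E}c_g,\qquad\bar\gamma=\sum_gq_g\gamma_g,\qquad\underline\gamma=\min_g\gamma_g,\qquad\Gamma=\bar\gamma(\bar\gamma-\underline\gamma).$$
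The tuple is *stationary* if
$$\sum_gy_gq_g=0\qquad\text{and}\qquad\tilde{\mathbb E}U=0. \tag{3}$$
It is *paired* if $\gamma_{(1,d)}+\gamma_{(-1,d)}$ does not depend on $d$. It is *symmetric* if both classes have the same multiset of margins.

**Lemma 2.** *Let $\ell$ be admissible and nonincreasing.*

*(a) The tuple of the minimizer is stationary, and $\gamma_*\le\bar\gamma$. It is paired in $\mathcal A_k$, and also symmetric in $\mathcal A_2$.*

*(b) For any positive numbers $(t_g)$, there are $s$ and $\beta$ such that $(s,(t_g+y_g\beta))$ is stationary. If $(t_g)$ is symmetric, then $\beta=0$.*

*(c) On $\mathcal G_k$, $\log\rho=\limsup_{\bar\gamma\to\infty}\Gamma$, taken over stationary tuples. On $\mathcal A_k$ the same holds over paired stationary tuples, which may be taken symmetric when $k=2$.*

*Proof.* (a) The gradient vanishes exactly when $\tilde{\mathbb E}Y=0$ and $\tilde{\mathbb E}[YX]=0$. Put $v=w/s$. The noise orthogonal to $v$ still has mean zero after reweighting. So these conditions are equivalent to (3) together with
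$$\sum_gq_gy_g\mu_g=\bar\gamma v. \tag{4}$$
Also $\bar\gamma=-\tilde{\mathbb E}[\sigma Z]\ge0$, because $h$ is nonincreasing. For every unit vector $v'$ and every $b'$,
$$\min_gy_g(v'^T\mu_g+b')\le\sum_gq_gy_g(v'^T\mu_g+b')=\bar\gamma\,v^Tv'\le\bar\gamma.$$
This is the usual convex hull bound on the maximum margin [12].

Assumption 2 makes the tuple of every classifier paired. In $\mathcal A_2$, reflecting through the center of the parallelogram and flipping the label preserves the training distribution. By uniqueness the minimizer vanishes at the center, so its tuple is symmetric.

(b) Apply (a) to the one-dimensional model $\mu_g=y_gt_g$. Equation (4) forces $v=1$. In the symmetric case, uniqueness gives a zero intercept.

(c) Uniformly for bounded $\Gamma$, as $\bar\gamma\to\infty$,
$$\Phi(-\underline\gamma)/\Phi(-\bar\gamma)=\Phi(-\bar\gamma+\Gamma/\bar\gamma)/\Phi(-\bar\gamma)=e^{\Gamma+o(1)}.$$
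By monotonicity the ratio diverges if $\Gamma\to\infty$. Together with (a), this gives the upper bound on $\rho$.

Conversely, take a stationary tuple with $\bar\gamma>0$ and define a model in $\mathbb R^2$ by
$$\mu_g=y_g\big(\gamma_ge_1+M(\gamma_g-\bar\gamma)e_2\big).$$
The classifier $(se_1,0)$ has the given tuple and satisfies (3) and (4), so it is the minimizer. The classifier $(e_1-e_2/M,0)$ has all margins equal to $\bar\gamma/\sqrt{1+M^{-2}}$. Hence $\gamma_*\to\bar\gamma$ as $M\to\infty$. If the tuple is paired, the model lies in $\mathcal A_k$. ∎

For UW, put $\psi(t)=\mathbb E\,h(s(t+Z))$ and $\zeta=-\psi'/\psi$. The function $\psi$ is positive, smooth and strictly decreasing, and $q_g\propto\psi(\gamma_g)$. Since $\mathbb E[(t+Z)h(s(t+Z))]=t\psi(t)+\psi'(t)$, the second condition in (3) reads
$$\bar\gamma=\sum_gq_g\,\zeta(\gamma_g). \tag{5}$$

### B. Proof of Theorem 1

*1) Upper bound.* Marginals of log-concave functions are log-concave [13], so $\psi$ is log-concave. Moreover, $e^{t^2/2}\psi(t)=\int h(su)\phi(u)e^{tu}\,du$ is log-convex. Therefore
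$$\zeta\ge0,\qquad0\le\zeta'\le1. \tag{6}$$

Take a stationary tuple, let group $1$ have the smallest margin, and write $\zeta_g=\zeta(\gamma_g)$. By (6), $\zeta(t)\ge\max\{\zeta_1,\zeta_g-(\gamma_g-t)\}$ on $[\gamma_1,\gamma_g]$. Integrating gives
$$\log\frac{q_1}{q_g}\ge\zeta_1(\gamma_g-\gamma_1)+\tfrac12(\zeta_g-\zeta_1)^2.$$
Average with the weights $q_g$, and use Jensen's inequality and (5):
$$E(q):=\sum_gq_g\log\frac{q_1}{q_g}\ \ge\ \zeta_1(\bar\gamma-\gamma_1)+\tfrac12(\bar\gamma-\zeta_1)^2=\tfrac12\bar\gamma^2+\tfrac12\zeta_1^2-\zeta_1\gamma_1.$$
Minimizing over $\zeta_1\ge0$ yields
$$\bar\gamma^2-(\gamma_1)_+^2\le2E(q). \tag{7}$$

Now $E(q)$ is $\log q_1$ plus the entropy of $q$, and each class has total weight $1/2$ by (3). Write $q_1=1/(2(1+r))$. For fixed $r$, the entropy is largest when the other weights are equal within each class. Hence
$$E(q)\le\tfrac12\Big[\log k-\log(1+r)+\frac r{1+r}\log\frac{k-1}r\Big].$$
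The derivative of the bracket has the sign of $\log\frac{k-1}r-2(1+r)$. So the maximum is at $r=r_k$ and equals $\omega_k$. With (7) and $\gamma_*\le\bar\gamma$, this proves (2). The second formula for $e^{\omega_k}$ follows from $r_ke^{2r_k}=(k-1)e^{-2}$, and its asymptotic form from $r_k\sim\frac12\log k$.

In $\mathcal A_2$ the tuple is symmetric. The weights in each class are thus proportional to $(1,e^{-x})$ for some $x\ge0$, and
$$E(q)=\frac x{1+e^x}\le\omega_0,\qquad\text{with equality at }x=1+\omega_0. \tag{8}$$
The Lambert function arises in the same way in logit pricing [14].

*2) Sharpness.* Let $q^\circ$ be the maximizing weight vector and put $x_g=\log(q_1^\circ/q_g^\circ)$. Apply Lemma 2(b) with $t_g=\gamma+x_g/\gamma$, and let $\gamma\to\infty$.

Because $\psi$ is strictly decreasing, (3) prevents all margins of one class from exceeding all margins of the other. Hence $\beta=O(1/\gamma)$. By (5) and (6), $\zeta=\gamma+O(1/\gamma)$ on the interval spanned by the margins. It follows that
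$$q_g\propto q_g^\circ\,e^{-y_g\gamma\beta+o(1)}.$$
Both $q$ and $q^\circ$ give each class weight $1/2$, so $\gamma\beta\to0$ and $q\to q^\circ$. Thus $\liminf\Gamma\ge\sum_gq_g^\circ x_g=\omega_k$, and Lemma 2(c) gives the price.

For $\mathcal A_2$, use the maximizer in (8), with the two margins assigned to opposite domains in the two classes. This tuple is paired and symmetric. ∎

### C. Proof of Theorem 2

Take a symmetric stationary tuple with margins $\underline\gamma$ and $\underline\gamma+\delta$. Since $\Lambda$ and $1-\Lambda$ have the same law, we may write
$$U=\underline\gamma+\delta\Lambda+\sigma Z,\qquad\sigma^2=1-2\Lambda(1-\Lambda)\in[\tfrac12,1],\qquad\bar\gamma=\underline\gamma+\delta\,\tilde{\mathbb E}\Lambda.$$
The positive constants $c,C$ below depend only on $\alpha$.

*1) Comparison with an exponential loss.* Let $u^*$ maximize $h(su)\phi(u-\underline\gamma)$, and put $\kappa=\underline\gamma-u^*\ge0$. By the optimality condition, the log-concave function $H(u)=h(su)e^{\kappa u}$ is maximal at $u^*$.

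Let $Q$ be the original law reweighted by $e^{-\kappa U}$. Then $\tilde{\mathbb E}$ is obtained by reweighting $Q$ by $H(U)$. Under $Q$, the law of $\Lambda$ is the Beta law reweighted by $e^{-V}$, and $U=u^*+\epsilon+\sigma Z'$, where
$$V=\kappa\delta\Lambda+\kappa^2\Lambda(1-\Lambda),\qquad\epsilon=\delta\Lambda+2\kappa\Lambda(1-\Lambda),$$
and $Z'=Z+\kappa\sigma$ is standard normal and independent of $\Lambda$.

We need a doubling property. Let $F=a_1\Lambda+a_2\Lambda(1-\Lambda)$ with $a_1,a_2\ge0$, and let $P$ be either the Beta law or $Q$. Then
$$P(F\le jt)\le Cj^\alpha P(F\le t)\qquad(j\ge1,\ t>0). \tag{9}$$
Indeed, reflecting $\Lambda$ from $[\frac12,1]$ to $[0,\frac12]$ increases neither $F$ nor $V$. So restricting the left side to $[0,\frac12]$ loses at most a factor of two. On that interval, $F$ lies between $(a_1+a_2)\Lambda/2$ and $(a_1+a_2)\Lambda$. The density there is within constant factors of $\Lambda^{\alpha-1}$ times a nonincreasing function. Rescaling $\Lambda$ gives (9).

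Applying (9) to the Beta law with $F=V$ gives
$$\mathbb E_QV^2=\frac{\mathbb E[V^2e^{-V}]}{\mathbb E\,e^{-V}}\le C\sum_{j\ge1}j^{2+\alpha}e^{-j}\le C. \tag{10}$$

*2) The parameter $\kappa$ diverges with $\bar\gamma$.* The function $H(u^*+\cdot)$ is a mixture of indicators of intervals $I$ containing $0$. Fix such an interval. Let $t\in[0,\infty]$ be its right endpoint, and put $\iota=\min\{1,|I|\}$. Bounds on the normal density give
$$Q(\epsilon+\sigma Z'\in I\mid\Lambda)\ge c\,\iota\,\mathbf 1\{\epsilon\le t+1\},$$
$$\mathbb E_Q\big[|Z'|\,\mathbf 1\{\epsilon+\sigma Z'\in I\}\mid\Lambda\big]\le C\,\iota\,e^{-(\epsilon-t)_+}.$$
By (9),
$$\mathbb E_Qe^{-(\epsilon-t)_+}\le\sum_{j\ge1}e^{1-j}Q\big(\epsilon\le j(t+1)\big)\le C\,Q(\epsilon\le t+1).$$
Integrating over $\Lambda$ and over the mixture of intervals shows that $\tilde{\mathbb E}|Z'|\le C$. Since $\tilde{\mathbb E}U=0$,
$$\bar\gamma=-\tilde{\mathbb E}[\sigma Z]=\kappa\,\tilde{\mathbb E}\sigma^2+O(1). \tag{11}$$
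Thus $\bar\gamma\to\infty$ implies $\kappa\to\infty$.

*3) The shape of $H$ does not matter in the limit.* We have $\epsilon\le2V/\kappa$ and $1-\sigma^2\le2V/\kappa^2$. By (10), $(\epsilon,\sigma)\to(0,1)$ in $Q$-probability.

For a nondegenerate interval $I\ni0$, consider the ratio of $Q(\epsilon+\sigma Z'\in I\mid\Lambda)$ to $\Pr(Z\in I)$. Its denominator is at least $c\,\iota$, so it is bounded by $C$. It tends to one uniformly in $I$ as $(\epsilon,\sigma)\to(0,1)$, because the normal densities converge both uniformly and in $L^1$.

Consequently, reweighting by $H(U)$ changes the law of $\Lambda$ by a density that tends to one in $L^2(Q)$. Using (10), (11) and $\kappa\delta\Lambda\le V$, we obtain
$$\bar\gamma\sim\kappa,\qquad\Gamma=x\,\mathbb E_Q\Lambda+o(1),\qquad\text{where }x=\kappa\delta.$$

*4) Evaluation.* Pass to a subsequence with $x\to x_0\in[0,\infty]$. Put $A=\kappa^2+x$ and $c_\alpha=\int_0^\infty v^{\alpha-1}e^{-v}\,dv$. Consider the unnormalized density $\Lambda^{\alpha-1}(1-\Lambda)^{\alpha-1}e^{-V}$.

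On $[0,\frac12]$, substitute $\Lambda=v/A$. Then $V\to v$ and $V\ge v/2$. By dominated convergence, this half has mass asymptotic to $c_\alpha A^{-\alpha}$, and the conditional mean of $\Lambda$ on it is asymptotic to $\alpha/A$.

If $x_0<\infty$, the same argument shows that $[\frac12,1]$ has mass asymptotic to $c_\alpha e^{-x_0}\kappa^{-2\alpha}$, concentrated near $1$. Hence, by (8),
$$\Gamma\to\frac{x_0}{1+e^{x_0}}\le\omega_0.$$

If $x_0=\infty$, the mass of $[\frac12,1]$ is at most $Ce^{-x/2}\kappa^{-2\alpha}$. Its contribution to $x\,\mathbb E_Q\Lambda$ is at most $Cxe^{-x/2}(1+x/\kappa^2)^\alpha$, which tends to zero. Hence
$$\Gamma=\frac{\alpha\delta}{\kappa+\delta}+o(1)\le\alpha+o(1).$$

Both bounds are attained. Use Lemma 2(b) with $\underline\gamma\to\infty$, and with either $\delta=(1+\omega_0)/\underline\gamma$ or $\delta=\underline\gamma^2$. Since $\Gamma$ is bounded, $\underline\gamma\sim\bar\gamma\sim\kappa$, so the two limits are $\omega_0$ and $\alpha$. Lemma 2(c) completes the proof. ∎

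### D. Proof of Proposition 1

The loss tends to infinity in both directions. It has a minimizer $z^\circ>0$, and $\ell(z)>\min\ell$ for $z\le0$. Let $\tau=(-1,0,\dots,0,1)\in\mathbb R^k$ and set
$$\mu_{(y,d)}=y\big[\gamma e_1+(1+y\tau_d)M(e_1+e_2)\big].$$
This model lies in $\mathcal A_k$, and the direction $e_1$ shows that $\gamma_*\ge\gamma$.

Under either method, the mean of $YX$ given the weights $(c_g)$ is $\gamma e_1+JM(e_1+e_2)$. Here $J\in[0,2]$ is nonconstant, has the same law in both classes, and has $0$ in its support. By Jensen's inequality, the risk is at least
$$\Psi\big(\gamma w_1,\ M(w_1+w_2)\big),\qquad\text{where }\Psi(a,a')=\mathbb E\,\ell(a+a'J).$$
The function $\Psi$ is continuous and coercive, and it exceeds $\min\ell$ whenever $a\le0$.

The classifier $w=z^\circ(e_1-e_2)/\gamma$, $b=0$ has risk tending to $\min\ell$ as $\gamma\to\infty$, uniformly in $M$. So for large $\gamma$, the minimizer has $(\gamma w_1,M(w_1+w_2))$ in a fixed compact subset of $\{a>0\}$. Letting $M\to\infty$ gives $w_1/\|w\|\to1/\sqrt2$.

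The margins of the two groups with means $\pm\gamma e_1$ average to $\gamma w_1/\|w\|$. The error ratio is therefore at least $\Phi(-\gamma/\sqrt2)/\Phi(-\gamma)$ in the limit, and this is unbounded in $\gamma$. ∎

### E. Proof of Theorem 3

Take a stationary tuple. Put $L=\log(2k)$, $x_g=s(\gamma_g-\underline\gamma)$ and $S(\eta)=\sum_ge^{-\eta x_g}$. The function $m=-S'/S$ is nonnegative and nonincreasing. Write
$$m_1=m(1),\qquad m_2=m(2),\qquad A=m_1-m_2,\qquad r=\log\frac{S(1)}{S(2)}\in[m_2,m_1].$$
The quantity $m_1+\log S(1)$ is the entropy of a distribution on $2k$ points, and $S(2)\ge1$. Hence $m_1+r\le L$, and so
$$m_1+m_2\le L,\qquad r\le L/2. \tag{12}$$

For $\ell_\star$ we have $\psi(u)=e^{-su+s^2/2}+e^{-2su+2s^2}$. Let $\frac12+t$ be the share of the first terms in $\sum_g\psi(\gamma_g)$, so that $|t|<\frac12$. By (5) and the definition of $\bar\gamma$,
$$\bar\gamma=s(\tfrac32-t),\qquad P:=s(\bar\gamma-\underline\gamma)=\tfrac12(m_1+m_2)+tA,\qquad\Gamma=(\tfrac32-t)P.$$
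The ratio of the two shares is $\exp(s\underline\gamma-\frac32s^2+r)$. Substituting $s\underline\gamma=s^2(\frac32-t)-P$ gives
$$\log\frac{1+2t}{1-2t}+s^2t=r-P. \tag{13}$$

*1) The margin bound.* By Lemma 2(a), it suffices to show that $\bar\gamma^2-(\underline\gamma)_+^2\le\frac32L$. The left side is always at most $2\Gamma$.

If $t\ge0$, then (12) and (13) give $P\le L/2$. Hence $\Gamma\le\frac34L$, as required.

If $t<0$, then (13) gives $s^2|t|\le P-m_2\le A/2$. Therefore
$$\Gamma=\tfrac34(m_1+m_2)-\tfrac32|t|A+|t|P\le\tfrac34L-3s^2t^2+|t|P\le\tfrac34L+\tfrac1{12}(\bar\gamma-\underline\gamma)^2.$$
When $\underline\gamma\ge0$, the claim follows from $\bar\gamma^2-\underline\gamma^2=2\Gamma-(\bar\gamma-\underline\gamma)^2$. When $\underline\gamma<0$, we have $\bar\gamma^2\le\Gamma\le2P\le L$.

*2) The price.* Both $r$ and $P$ lie in $[0,L]$, so (13) gives $|t|\le L/s^2\le4L/\bar\gamma^2$. Hence $\Gamma=\frac34(m_1+m_2)+o(1)$ as $\bar\gamma\to\infty$. By Lemma 2(c), it remains to show that $m_1+m_2\le W(4k)$.

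Define
$$F(x)=(x-m_1)e^{-x}+(A+1)(x-m_2)e^{m_2-2x}.$$
By the definitions of $m_1$ and $m_2$, $\sum_gF(x_g)=0$. We claim that $F\le e^{-m_1}$ everywhere.

For $x\le m_2$ we have $F(x)\le0$. Otherwise put $u=x-m_2>0$, $v=m_1-x$ and $c=1-ue^{-u}\in[1-e^{-1},1]$. Then
$$F(x)=e^{-m_1}e^v\big[u(u+1)e^{-u}-cv\big].$$
The claim follows from
$$e^{-v}+cv\ \ge\ c(1-\log c)\ \ge\ c(2-c)\ \ge\ 1-e^{-2}\ >\ 0.85\ >\ u(u+1)e^{-u}.$$
The last function is maximal at $u=(1+\sqrt5)/2$, where it is about $0.840$.

Some $x_g$ equals zero, so $-F(0)\le2ke^{-m_1}$. Dividing by $e^{m_2}$ gives
$$2ke^{-(m_1+m_2)}\ge A(e^{-m_2}+m_2)+m_2(e^{-m_2}+1)\ge m_1\ge\tfrac12(m_1+m_2).$$
Thus $(m_1+m_2)e^{m_1+m_2}\le4k$. ∎

### F. Proof of Theorem 4

By Proposition 1, we may assume that $\ell$ is nonincreasing. Write $\rho=\rho_{\rm UW}(\ell,\mathcal A_k)$. With $\tau$ as in Appendix D and $T>0$, consider the paired symmetric margins
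$$\gamma_{(y,d)}=\gamma+(1+y\tau_d)T/\gamma.$$
Denote the resulting tuple by $(s,\gamma,T)$. Put $x_d=(1+\tau_d)T$ and
$$S_{T,\gamma}(\eta)=\sum_de^{-\eta x_d-x_d^2/(2\gamma^2)},\qquad S_T(\eta)=\sum_de^{-\eta x_d},\qquad m_T=-S_T'/S_T.$$
The function $m_T$ is continuous and nonincreasing, takes values in $[0,2T]$, and has $m_T(0)=T$.

After reweighting, the density of $U$ is proportional to
$$h(su)\,\phi(u-\gamma)\,S_{T,\gamma}(1-u/\gamma). \tag{14}$$
The first condition in (3) holds by symmetry. So the tuple is stationary exactly when $\eta:=1-U/\gamma$ has mean one. Conditioning on $U$ shows that, for fixed $T$ and $\gamma\to\infty$,
$$\Gamma=\tilde{\mathbb E}\,m_T(\eta)+o(1). \tag{15}$$

*1) A limiting mixture of rates.* Fix $T_0>0$ and a sequence $\gamma_n\to\infty$. By Lemma 2(b), choose $s_n$ so that $(s_n,\gamma_n,T_0)$ is stationary. Let $\nu_n$ be the reweighted law of $\eta$.

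Reweighting by the nonincreasing function $h(s_nU)$ makes $U$ stochastically smaller. Hence
$$\int\eta_-\,d\nu_n\le\mathbb E(Z+2T_0/\gamma_n)_+/\gamma_n\to0.$$
Each $\nu_n$ has mean one, so the sequence is tight. A subsequence converges weakly to a law $\nu$ on $[0,\infty)$ with mean at most one. By (15) and Lemma 2(c),
$$\log\rho\ge\int m_{T_0}\,d\nu. \tag{16}$$

If $k=2$, then $m_{T_0}(\eta)=2T_0/(1+e^{2T_0\eta})$, which is convex and decreasing on $[0,\infty)$. Take $2T_0=1+\omega_0$. Jensen's inequality and (8) give $\log\rho\ge m_{T_0}(1)=\omega_0$, which proves this case.

Now let $k\ge3$ and $\Omega=W((k-2)/e)$, so that $(k-2)e^{-1-\Omega}=\Omega$. We have $m_T\ge T(1-1/S_T)$ and $S_T(\eta)\ge1+(k-2)e^{-\eta T}$. Therefore
$$m_T(\eta)\ge\Omega/\eta\qquad\text{when }T=(1+\Omega)/\eta. \tag{17}$$
Take $T_0=1+\Omega$. If $\nu$ is supported on $[0,1]$, then (16) and (17) give $\log\rho\ge\Omega$, and we are done.

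Otherwise $\nu$ charges $(1,\infty)$. Its mean is at most one, so it also charges $[0,1)$. Define
$$\eta_0=\max\big(\operatorname{supp}\nu\cap[0,1]\big),\qquad\eta_1=\min\big(\operatorname{supp}\nu\cap[1,\infty)\big).$$
Choose $\pi\in[0,1]$ with $\pi\eta_0+(1-\pi)\eta_1=1$. The next two steps prove that
$$\log\rho\ \ge\ \pi\,m_T(\eta_0)+(1-\pi)\,m_T(\eta_1)\qquad\text{for every }T>0. \tag{18}$$

*2) Perturbing the scale and the signal strength.* Fix $T,R>0$, and write $\xi=1-\eta$ for the variable of $\nu_n$ and $\nu$. For $\beta\in\mathbb R$, set
$$c_n=\sqrt{1+2R/\gamma_n^2},\qquad s'=s_n/c_n,\qquad\gamma'=(\gamma_n+\beta/\gamma_n)/c_n.$$
In the density (14) for the tuple $(s',\gamma',T)$, substitute $u=c_n\gamma_n\xi$. Then $h(s'u)=h(s_n\gamma_n\xi)$, and
$$\phi(u-\gamma')\propto\phi(\gamma_n\xi-\gamma_n)\,e^{-R\xi^2+\beta\xi}.$$
So the law of $U/(c_n\gamma_n)$ for the new tuple is the $\nu_n$-law of $\xi$, reweighted by
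$$e^{-R\xi^2+\beta\xi}\ \frac{S_{T,\gamma'}(1-c_n\gamma_n\xi/\gamma')}{S_{T_0,\gamma_n}(1-\xi)}. \tag{19}$$

The denominator in (19) is at least one, and the numerator grows at most exponentially in $|\xi|$. Hence (19) converges uniformly in $\xi$, even after multiplication by $1+|\xi|$. The convergence is also locally uniform in $\beta$. The limiting law is proportional to $e^{-R\xi^2+\beta\xi}\,\hat\nu$, where $\hat\nu\propto(S_T/S_{T_0})\,\nu$ is a probability measure with the same support as $\nu$.

The mean of $\xi$ under the limiting law is strictly increasing in $\beta$. It takes both signs, because $\hat\nu$ charges both sides of $\xi=0$. Let $\beta_R$ be its root, and let $\nu^R$ be the corresponding law. By the intermediate value theorem, there are $\beta_n\to\beta_R$ for which the mean at stage $n$ is exactly zero. These tuples are stationary, so (15) and Lemma 2(c) give
$$\log\rho\ge\int m_T\,d\nu^R. \tag{20}$$

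*3) Concentration on two rates.* Let $\chi$ be a probability measure with bounded support, bounded density with respect to $\hat\nu$, and $\int\xi\,d\chi=0$. Adding the inequalities $\mathrm{KL}(\chi\,\|\,\nu^R)\ge0$ and $\mathrm{KL}(\nu^R\,\|\,\hat\nu)\ge0$ gives
$$\int\xi^2\,d\nu^R\le\int\xi^2\,d\chi+\mathrm{KL}(\chi\,\|\,\hat\nu)/R.$$

We can make $\int\xi^2\,d\chi$ arbitrarily close to $(1-\eta_0)(\eta_1-1)$. If $\eta_0<1<\eta_1$, mix the restrictions of $\hat\nu$ to small neighborhoods of these two points. If $\eta_0=\eta_1=1$, restrict $\hat\nu$ to a small neighborhood of $1$, and correct the mean with a small mass from a fixed compact set on the required side.

Since $\int\xi\,d\nu^R=0$, it follows that
$$\limsup_{R\to\infty}\int(\eta-\eta_0)(\eta-\eta_1)\,d\nu^R\le0.$$
On $\operatorname{supp}\nu$ the integrand is nonnegative, vanishes only at $\eta_0$ and $\eta_1$, and grows quadratically. As $\eta$ has mean one under $\nu^R$, we conclude that $\nu^R\to\pi\delta_{\eta_0}+(1-\pi)\delta_{\eta_1}$ weakly. Letting $R\to\infty$ in (20) proves (18).

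*4) The exponent.* Suppose that $\eta_1\le4/3$. Take $T=(1+\Omega)/\eta_1$ in (18). By (17) and the monotonicity of $m_T$,
$$\log\rho\ge\Omega/\eta_1\ge\tfrac34\Omega.$$

Suppose instead that $\eta_1>4/3$, so that $\pi=(\eta_1-1)/(\eta_1-\eta_0)>0$. If $\eta_0=0$, then (18) gives $\log\rho\ge\pi T$ for every $T$, and $\rho=\infty$. Otherwise take $T=(1+\Omega)/\eta_0$ to obtain
$$\log\rho\ \ge\ \frac{\eta_1-1}{\eta_0(\eta_1-\eta_0)}\,\Omega.$$
For $4/3<\eta_1\le2$, the fraction is at least $4(\eta_1-1)/\eta_1^2\ge3/4$. For $\eta_1>2$, the bound $\eta_0\le1$ gives $\eta_0(\eta_1-\eta_0)\le\eta_1-1$, so the fraction is at least one. In every case $\log\rho\ge\frac34\Omega$. ∎
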